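# A One-Square Proof of the DW Shell Bounds for Power Networks with Heterogeneous Grid-Forming Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo et al. bounded the Davis–Wielandt (DW) shell of a power network with embedded grid-forming (GFM) devices using two local indices per device. This paper derives their real-axis and imaginary-axis bounds, with unchanged constants, from one completed square evaluated at two weights. The hypothesis is also unchanged: the GFM block of the positive-definite network matrix stays positive definite when the passivity indices are added to its diagonal. The phase bound follows whenever the real-axis bound is positive. The original statement asserts this positivity on physical grounds. We show that it is not automatic, characterize it exactly, and prove it when no passivity index is below the negative of the generalized short-circuit ratio. The same estimate also gives a tighter imaginary-axis bound.

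## I. Introduction

Grid-following (GFL) converters can lose small-signal stability in weak grids, and GFM devices are installed to support them. Grid strength is commonly measured by the generalized short-circuit ratio (gSCR) [3], which has also guided GFM placement [4]. Gain, phase and DW shell conditions [5], [6] extend such tests to frequency-dependent device models.

Luo et al. [1] brought these approaches together by absorbing the GFM devices into the network. Their main result, Theorem IV.2, bounds the DW shell of the resulting equivalent network through a passivity index and an imaginary-axis index of each device. The real-axis bound has since been included in the survey [2].

The proof in [1], the only one we know, normalizes the GFM subsystem to a matrix $M$ and studies the Hermitian and imaginary parts of $M^{-1}$ separately. The real-axis bound uses the inequality $\mathcal H(M^{-1})\preceq\mathcal H(M)^{-1}$ and the order reversal of matrix inversion, after which the normalization is undone. The imaginary-axis bound uses an identity for the imaginary part of $M^{-1}$, a lower bound on $\sigma_{\min}(M)$, and submultiplicativity of the norm.

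This paper replaces both arguments with one scalar estimate. We apply a voltage at the GFL nodes and complete a square in the voltage induced at the GFM nodes. The square contains a free weight. One choice of weight gives the real-axis bound, and another gives the imaginary-axis bound. None of the five matrix facts above is needed, and $M$ is never formed.

The technique is classical: it is the energy estimate for coercive problems in Lax–Milgram theory [7]. Comparisons of $\mathcal H(M^{-1})$ with $\mathcal H(M)^{-1}$ are found in [8], [9], and the corresponding comparison for Schur complements in [10]. The model, indices and original bounds belong to [1]. The contribution here is to obtain the bounds together from one estimate.

One clause of the original theorem needs care. It ends by asserting that the real-axis bound $\alpha_{\rm LB}$ is positive, appealing to the stabilizing role of GFM devices. This does not follow from its mathematical hypothesis, and without it the phase bound can fail. We therefore state positivity as a condition for the phase bound and determine exactly when it holds. Every case in which the original assertion is true is covered.

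Section II gives the model, and Section III defines the DW shell quantities and indices. Section IV contains the proof and two complements. Section V gives examples, and Section VI concludes.

## II. System Model and Equivalent Network

### A. Network and Devices

We use the inductive network model of [1], with $n\ge1$ GFL converters and $m\ge1$ GFM devices. After Kron reduction and rescaling, the network is described by a real symmetric matrix

$$
Q=\begin{bmatrix}Q_A&Q_B\\Q_C&Q_D\end{bmatrix}\succ0,\qquad Q_C=Q_B^{\top},
$$

where $Q_A$ is $n\times n$ and $Q_D$ is $m\times m$. Its smallest eigenvalue $\gamma>0$ is the gSCR.

Each node has two voltage coordinates, so we write $\widehat X:=X\otimes I_2$. This operation respects products, inverses and the semidefinite order, and leaves the set of eigenvalues unchanged.

Fix a frequency $\omega\in[0,\infty)$ and suppress the argument $j\omega$. The rescaled admittance of the $i$-th GFM device is a matrix $Y_i\in\mathbb C^{2\times2}$, and $\widetilde Y_{\rm GFM}=\operatorname{diag}\{Y_1,\dots,Y_m\}$.

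### B. Elimination of the GFM Nodes

The admittance seen by the GFL converters is

$$
\widetilde Y_{\rm GridC}=\widehat Q_A-\widehat Q_B\,C^{-1}\widehat Q_C,\qquad C:=\widehat Q_D+\widetilde Y_{\rm GFM}. \tag{1}
$$

This is Eq. (12) of [1], where $C^{-1}$ is written as $\widehat Q_D^{-1/2}S_{\rm GFM}\widehat Q_D^{-1/2}$. The invertibility of $C$ is proved below.

## III. DW Shell Coordinates and GFM Indices

### A. Extent of the DW Shell

For a square matrix $A$, set $\mathcal H(A)=(A+A^*)/2$ and $\mathcal K(A)=(A-A^*)/(2j)$. The DW shell of $A$ is the set of pairs $(u^*Au,\|Au\|^2)$ with $\|u\|=1$. Its extent along the real and imaginary axes is measured, for the equivalent network, by

$$
\begin{aligned}
\alpha&:=\lambda_{\min}\big(\mathcal H(\widetilde Y_{\rm GridC})\big)=\min_{\|u\|=1}\Re\big(u^*\widetilde Y_{\rm GridC}u\big),\\
\beta&:=\sigma_{\max}\big(\mathcal K(\widetilde Y_{\rm GridC})\big)=\max_{\|u\|=1}\big|\Im\big(u^*\widetilde Y_{\rm GridC}u\big)\big|.
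\end{aligned}
$$

The associated angle is $\theta:=\tan^{-1}(\beta/\alpha)$.

### B. Indices and Constants

The **passivity index** and **imaginary-axis index** of device $i$ are

$$
\nu_i=\lambda_{\min}(\mathcal H(Y_i)),\qquad \mu_i=\sigma_{\max}(\mathcal K(Y_i)).
$$

Put $\Gamma=\operatorname{diag}(\nu_i)$, $\Xi=\operatorname{diag}(\mu_i)$ and $P=Q_D+\Gamma$. The imaginary-axis bound of [1] involves three constants:

$$
\begin{aligned}
c&=1+\lambda_{\min}\big(Q_D^{-1/2}\Gamma Q_D^{-1/2}\big),\\
\xi&=\lambda_{\max}\big(Q_D^{-1/2}\Xi Q_D^{-1/2}\big),\\
g&=\|Q_BQ_D^{-1/2}\|\,\|Q_D^{-1/2}Q_C\|=\|Q_D^{-1/2}Q_C\|^2 .
\end{aligned}
$$

Read as extreme Rayleigh quotients, these definitions say that $c,\xi,g$ are the best constants in

$$
c\,Q_D\preceq P,\qquad \Xi\preceq\xi\,Q_D,\qquad Q_BQ_D^{-1}Q_C\preceq gI_n. \tag{2}
$$

In particular $\xi\ge0$, and $c>0$ when $P\succ0$.

## IV. Bounds on the DW Shell of the Equivalent Network

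### A. Both Bounds from One Square

**Theorem IV.1** (Theorem IV.2 of [1], with the positivity condition made explicit). *If $P=Q_D+\Gamma\succ0$, then $C$ is invertible and*

$$
\alpha\ge\alpha_{\rm LB}:=\lambda_{\min}\big(Q_A-Q_BP^{-1}Q_C\big),\qquad
\beta\le\beta_{\rm UB}:=\frac{g\,\xi}{c^2}.
$$

*When $\alpha_{\rm LB}>0$, also $\theta\le\theta_{\rm UB}:=\tan^{-1}(\beta_{\rm UB}/\alpha_{\rm LB})$.*

*Proof.* Summing over the devices, the definitions of the indices give, for all $v\in\mathbb C^{2m}$,

$$
\Re(v^*Cv)\ge v^*\widehat Pv,\qquad |\Im(v^*Cv)|\le v^*\widehat\Xi v. \tag{3}
$$

Hence $C$ is invertible. Fix a unit vector $u\in\mathbb C^{2n}$, put $b=\widehat Q_Cu$ and $v=C^{-1}b$, and write $v^*Cv=v^*b=p+jq$ with $p,q$ real. By (1),

$$
u^*\widetilde Y_{\rm GridC}u=u^*\widehat Q_Au-p+jq .
$$

For any weight $W$ with $0\prec W\preceq P$, (3) gives $v^*\widehat Wv\le p$, so

$$
0\le(b-\widehat Wv)^*\widehat W^{-1}(b-\widehat Wv)=b^*\widehat W^{-1}b-2p+v^*\widehat Wv\le b^*\widehat W^{-1}b-p .
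$$

Therefore

$$
\boxed{\,v^*\widehat Wv\;\le\;p\;\le\;b^*\widehat W^{-1}b\,} \tag{4}
$$

With $W=P$, (4) gives

$$
u^*\widehat Q_Au-p\ge u^*\big(\widehat Q_A-\widehat Q_B\widehat P^{-1}\widehat Q_C\big)u\ge\alpha_{\rm LB}.
$$

With $W=cQ_D$, (2)–(4) give

$$
|q|\le\xi\,v^*\widehat Q_Dv\le\frac{\xi}{c^2}\,b^*\widehat Q_D^{-1}b\le\beta_{\rm UB}.
$$

Since $u$ is arbitrary, both bounds follow. If $\alpha_{\rm LB}>0$, they imply $\beta/\alpha\le\beta_{\rm UB}/\alpha_{\rm LB}$. ∎

In circuit terms, $-v$ is the GFM voltage induced by the GFL voltage $u$, and $p$ is the amount by which this response lowers the real part of $u^*\widetilde Y_{\rm GridC}u$. Estimate (4) limits $p$ from above, which controls $\alpha$. It also limits the response $v$ by that same $p$, which controls $\beta$.

The proof of the bounds is now complete. The next two subsections are complements to it.

### B. Positivity of the Real-Axis Bound

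The following lemma gives a precise form to the stabilizing effect invoked in [1].

**Lemma IV.2** (Positivity criterion). *Let $P\succ0$. Then $\alpha_{\rm LB}>0$ if and only if $Q+\operatorname{diag}\{0,\Gamma\}\succ0$. Moreover, if $\nu_i\ge-\gamma$ for all $i$, then $\alpha_{\rm LB}\ge\gamma>0$.*

*Proof.* For $u\in\mathbb R^n$ and $w\in\mathbb R^m$, put $e=w+P^{-1}Q_Cu$. Expansion gives

$$
\begin{bmatrix}u\\w\end{bmatrix}^{\!\top}\big(Q+\operatorname{diag}\{0,\Gamma\}\big)\begin{bmatrix}u\\w\end{bmatrix}
=u^\top\big(Q_A-Q_BP^{-1}Q_C\big)u+e^\top Pe .
$$

The change of variables $(u,w)\mapsto(u,e)$ is invertible, which proves the equivalence. If all $\nu_i\ge-\gamma$, the left side is at least $\gamma\|u\|^2$. Choosing $w$ so that $e=0$ gives $\alpha_{\rm LB}\ge\gamma$. ∎

In particular, if all passivity indices are nonnegative, then $P\succ0$ and $\alpha_{\rm LB}>0$ both hold, and every conclusion of Theorem IV.1 applies.

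### C. A Tighter Imaginary-Axis Bound

The weight $cQ_D$ serves only to reproduce the constant in [1]. Using $W=P$ for both axes does better. For $P\succ0$, define

$$
r=\lambda_{\max}(Q_BP^{-1}Q_C),\qquad \kappa=\lambda_{\max}(P^{-1/2}\Xi P^{-1/2}),\qquad \bar\kappa=\min\{\kappa,1\}.
$$

**Corollary IV.3** (Refined bound). *If $P\succ0$, then*

$$
\beta\le\beta_\sharp:=\frac{r\bar\kappa}{1+\bar\kappa^2}\le\beta_{\rm UB}.
$$

*Proof.* Keep the notation of the proof of Theorem IV.1. From (3), (4) and the Cauchy–Schwarz inequality,

$$
|q|\le\kappa\,v^*\widehat Pv\le\kappa p,\qquad p^2+q^2=|v^*b|^2\le(v^*\widehat Pv)(b^*\widehat P^{-1}b)\le pr .
$$

If $q\ne0$, then $p>0$ and $t=|q|/p\le\kappa$. The second inequality reads $p(1+t^2)\le r$, so $|q|\le rt/(1+t^2)$. The function $t/(1+t^2)$ increases on $[0,1]$ and has its maximum at $1$. Hence $|q|\le\beta_\sharp$.

Finally, (2) gives $\Xi\preceq(\xi/c)P$ and $P^{-1}\preceq c^{-1}Q_D^{-1}$. Thus $\kappa\le\xi/c$ and $r\le g/c$, and $\beta_\sharp\le r\kappa\le\beta_{\rm UB}$. ∎

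This argument places $p+jq$ in the intersection of a disk and a sector, a device familiar from the theory of sectorial operators (see, e.g., [11]). Note that $\beta_\sharp\le r/2$ however large the indices $\mu_i$ are.

## V. Illustrative Examples

### A. A Two-Converter System

Connect one GFL converter to one GFM device, and connect that device to the infinite bus. With unit susceptances and capacities,

$$
Q=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.
$$

At a frequency $\omega>0$, let $Y_1=(\nu+j\mu)I_2$ with $\nu>-2$ and $\mu\ge0$. Then $P=2+\nu>0$ and

$$
\widetilde Y_{\rm GridC}=\Big(1-\frac1{P+j\mu}\Big)I_2,\qquad \alpha_{\rm LB}=1-\frac1P,\qquad \beta_{\rm UB}=\frac{\mu}{P^2}.
$$

| Case | $\nu$ | $\mu$ | $\alpha$ | $\alpha_{\rm LB}$ | $\beta$ | $\beta_\sharp$ | $\beta_{\rm UB}$ |
|---|---|---|---|---|---|---|---|
| 1 | $0$ | $2$ | $3/4$ | $1/2$ | $1/4$ | $1/4$ | $1/2$ |
| 2 | $-3/2$ | $1$ | $3/5$ | $-1$ | $4/5$ | $1$ | $4$ |

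In Case 1, all conclusions of Theorem IV.1 apply, and $\beta_\sharp$ is exact and equals half of $\beta_{\rm UB}$.

In Case 2, the hypothesis $P\succ0$ holds but $\alpha_{\rm LB}<0$. The two axis bounds remain valid, whereas

$$
\theta=\tan^{-1}(4/3)>0>\tan^{-1}(-4)=\theta_{\rm UB}.
$$

So $P\succ0$ alone implies neither the positivity assertion of [1] nor the phase bound.

### B. Attainment of the Bounds

Fix any $Q$ and any indices with $P\succ0$, and allow all complex matrices $Y_i$ having those indices.

Take $Y_i=\operatorname{diag}(\nu_i,\nu_i+j\mu_i)$. The two voltage coordinates decouple, and on the first one (1) equals $Q_A-Q_BP^{-1}Q_C$. Hence $\alpha=\alpha_{\rm LB}$. The criterion of Lemma IV.2 is therefore necessary and sufficient for $\alpha>0$ to hold over this whole class.

For $m=1$, take instead $Y_1=\operatorname{diag}(\nu_1+j\bar\kappa P,\ \nu_1+j\mu_1)$. It has the prescribed indices because $\bar\kappa P\le\mu_1$. On the first coordinate, the imaginary part of (1) is $\bar\kappa(1+\bar\kappa^2)^{-1}Q_BP^{-1}Q_C$, whose norm is $\beta_\sharp$. Thus Corollary IV.3 is sharp for a single GFM device.

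## VI. Conclusions

Under the original hypothesis $Q_D+\Gamma\succ0$, the real-axis and imaginary-axis bounds of [1] are two instances of the scalar estimate (4). The phase bound follows when $\alpha_{\rm LB}>0$, which holds exactly when $Q+\operatorname{diag}\{0,\Gamma\}\succ0$. The same estimate yields a tighter imaginary-axis bound. Determining the optimal imaginary-axis bound for several GFM devices is left for future work.
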